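\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bet}{Beta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Iterative Erasure Count Follows a Square-Root Law\\ Under Random Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What count should iterative erasure return when a concept occupies a single
direction? Jin, Dong, Li, and Chou showed that an invertible shear can raise the
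count from one to two, and the cumulative edit rank of an $r$-output concept from
$r$ to $2r$. Their separation is a factor of two, and their theorems do not cover
stopping rules based on a score.

We determine the count under a random reparameterization and a score threshold.
Whitened features of any distribution are mixed by a $d\times d$ standard Gaussian
matrix, and erasure stops when $R^2$ has fallen to a fixed fraction $e^{-\ell}$ of
its initial value. The least-squares count then rises from one to
$(1+o(1))\sqrt{\ell d/r}$ for every $r=o(d)$, and the edit rank from $r$ to
$(1+o(1))\sqrt{\ell rd}$. These limits follow from an exact finite-dimensional
law: the erasure curve is a product of independent matrix Beta variables. For a
scalar concept and ridge weight $\lambda$, the count is asymptotically
$\sqrt{(\ell-\lambda)d}$ when $\lambda\le\ell/2$ and
$\frac{\ell}{2}\sqrt{d/\lambda}$ otherwise.

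A different loss or sample does not remove the effect. Among all scalar probes
that depend only on the available linear scores, population least squares has the
stochastically smallest count. A count of several dozen can therefore be the
typical, and highly reproducible, outcome for a one-dimensional concept.
\end{abstract}

\section{Introduction}

Iterative null-space projection fits a linear probe, projects out its coefficient,
and repeats until the label can no longer be predicted \cite{ravfogel}. The number
of rounds is sometimes read as the dimension of the concept. A recent study of
video encoders, for example, obtains roughly 40--50 features for motion direction
in this way, and up to 80 in late layers \cite{joseph}.

Jin, Dong, Li, and Chou \cite{jin} proved that this reading depends on coordinates.
In their Theorem~1, a shear of a planar Gaussian representation changes the ridge
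count from one to two. In their Theorem~2, a block shear of $\R^{2r}$ changes the
full-QR edit rank from $r$ to $2r$. The sufficient dimension and the minimum
guarding rank stay fixed in both cases.

These examples leave room for a weaker use of the count. A factor of two cannot
turn one direction into fifty. Moreover, after the first edit the sheared features
retain at most a fraction $a^2/(a^2+(1+a^2)^2)\le1/5$ of their initial $R^2$, where
$a$ is the shear. A moderate score threshold therefore restores the count of one.
One could still hope that a thresholded count is roughly right in typical
coordinates. This leads to our question: \emph{how large is the thresholded count
when the coordinates are drawn at random, with no knowledge of the concept?}

We answer it for Gaussian mixing, with sharp constants. For a concept of fixed
dimension the count is of order $\sqrt d$ at every threshold. It decreases as the
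dimension of the concept increases.

The paper makes three contributions:
\begin{enumerate}
\item For scalar ridge probes we find the limiting erasure curve and count at every
finite ridge weight, for both isotropic and transported penalties
(Theorem~\ref{thm:ridge}). The separation of one versus two becomes one versus an
explicit multiple of $\sqrt d$.
\item For full-QR least squares we give the exact joint law of the erasure curve.
We deduce the count and edit rank for all $r=o(d)$, and show that the scalar count
has fluctuations of order one (Theorem~\ref{thm:qr}).
\item We show that no coordinate-free scalar probe erases faster than population
least squares. For every well-conditioned convex risk, mixing changes a bounded
count into one of order $\sqrt d$ (Theorem~\ref{thm:any}).
\end{enumerate}

\section{Related Work}

\paragraph{Probing and erasure.}
Repeatedly fitting a discriminant orthogonal to the earlier ones goes back to Foley
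and Sammon \cite{foley}. Ravfogel et al.\ \cite{ravfogel} introduced the iteration
as a way to remove concepts. Mean Projection and LEACE achieve linear guardedness
in one edit \cite{haghighatkhah,belrose}, so it is known that the extra rounds are
unnecessary for guarding. Our subject is how many rounds occur.

\paragraph{Coordinates and non-identifiability.}
Many learned representations are identifiable only up to an invertible linear map
\cite{roeder}. The closest earlier work is \cite{jin}, whose separations are, to
our knowledge, the strongest published ones for the erasure count. We take from it
the procedure, the model $X=HA$, and the two kinds of ridge penalty. That paper
also observes numerically that random anisotropic maps of $\R^8$ give count eight
under exact stopping. Table~\ref{tab:boundary} compares the statements.

\paragraph{Iterative methods on random matrices.}
Paquette and Trogdon \cite{paquette} use the bidiagonal Wishart model
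\cite{dumitriu} to obtain exact laws for conjugate gradients and MINRES on a Wishart
matrix. In the square case their squared MINRES residual tends to $1/(k+1)$. Scalar
least-squares erasure turns out to be MINRES on the \emph{inverse} matrix, which
those formulas do not cover. Our substitute, Proposition~\ref{prop:step},
rearranges the classical calculation for a partitioned Wishart matrix
\cite{dickey,muirhead}. The idea of carrying a conditional Wishart law through
adaptive steps appears, for matrix--vector queries, in Braverman et al.\
\cite{braverman}. The ridge proof borrows three devices from the study of extreme
eigenvalues: shifting an exponential density \cite{edelman}, test vectors in a
tridiagonal model \cite{ledoux}, and a change of measure at the hard edge
\cite{ramirez}.

\begin{table}[t]
\caption{Earlier statements and their counterparts here. The threshold is
$\tau=e^{-\ell}$.}
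\label{tab:boundary}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Jin et al.\ \cite[Theorems 1 and 2]{jin} & This paper\\
\midrule
Latent features & Gaussian, $d=2r$ & Any whitened law\\
Reparameterization & A shear & A random Gaussian matrix\\
Stopping rule & Zero or tiny coefficient & Any fixed relative $R^2$ threshold\\
Scalar ridge count & $1$ versus $2$ & $1$ versus $\Psi_\lambda^{-1}(\ell)\sqrt d$\\
Full-QR edit rank & $r$ versus $2r$ & $r$ versus $\sqrt{\ell rd}$\\
Other probes & Not treated & Sharp lower bound if coordinate-free\\
\bottomrule
\end{tabular}
\end{table}

\section{Erasure Counts and Random Mixing}

\subsection{The Count and the Mixing Model}

Features are row vectors and coefficients are columns. Let $H\in\R^d$ be centered
with $\Cov(H)=I$. Let $Y\in\R^r$ be centered and square integrable, and suppose
that $C=\Cov(H,Y)\in\R^{d\times r}$ has rank $r<d$. The law of $(H,Y)$ is otherwise
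arbitrary and may change with $d$. The observed features are $X=HA$ with $A$
invertible. Any representation with nonsingular covariance can be whitened, so each
$HA$ is a reparameterization of it.

Sufficient linear dimension and minimum guarding rank do not depend on $A$: a
sufficient statistic $HB$ equals $X(A^{-1}B)$, and a guard $T$ becomes $A^{-1}TA$.
In the Gaussian examples of \cite{jin}, where $H=(S,N)$ and $Y$ is $S$ or
$\operatorname{sign}(S)$, both equal $r$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\textbf{Algorithm 1: Cumulative Euclidean erasure with a score threshold.}
Fix $\tau\in(0,1)$, write $\ell=\log(1/\tau)$, and start from $P_0=I$. In round $k$:
\begin{enumerate}
\item Fit a coefficient block $B_k$ to predict $Y$ from $XP_{k-1}$.
\item Let $Q_k$ be an orthonormal basis, possibly empty, of $\col(P_{k-1}B_k)$.
Put $P_k=P_{k-1}-Q_kQ_k^\top$.
\end{enumerate}
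Let $R_k^2$ be the population $R^2$ of the best linear predictor of $Y$ from
$XP_k$. The \emph{count} is $K_\tau=\min\{k:R_k^2\le\tau R_0^2\}$, and the
\emph{cumulative edit rank} is $\operatorname{rank}(I-P_{K_\tau})$.
\end{minipage}}
\end{center}

We follow the algorithm in latent coordinates. Put
\[
 W_k=AP_kA^\top,\qquad V_k=\col(W_k)=\col(AP_k),
\]
and let $\Pi_k$ be the orthogonal projector onto $V_k$. The scores available after
$k$ edits are $Hv$ with $v\in V_k$. The best linear predictor is thus $H\Pi_kC$, and
\begin{equation}\label{eq:score}
 R_k^2=\frac{\tr M_k}{\tr\Cov(Y)},\qquad M_k=C^\top\Pi_kC.
\end{equation}
In particular $R_k^2$ is nonincreasing. If the columns of $E_k$ form an orthonormal
basis of $\col(AQ_k)\subseteq V_{k-1}$, then
\begin{equation}\label{eq:update}
 W_k=W_{k-1}-E_kD_kE_k^\top,\qquad D_k=(E_k^\top W_{k-1}^+E_k)^{-1}.
\end{equation}
To see this, note that $(AP_{k-1})^\top W_{k-1}^+(AP_{k-1})$ is the projector onto
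the row space of $AP_{k-1}$, which is $P_{k-1}$. Writing $E_k=AQ_kT$ with $T$
invertible gives $D_k=(T^\top T)^{-1}$, and so
$E_kD_kE_k^\top=AQ_kQ_k^\top A^\top$.

For $\nu\ge m$, the Wishart law $\W_m(\nu)$ has density proportional to
$(\det W)^{(\nu-m-1)/2}e^{-\tr W/2}$ on positive-definite $m\times m$ matrices.
\emph{Gaussian mixing} means that $A$ has independent $\mathcal N(0,1)$ entries,
so that $AA^\top\sim\W_d(d)$. The matrix $A$ is drawn once, independently of the
data, and $R_k^2$ is computed with $A$ fixed.

The law $\Bet_r(\alpha,\beta)$ has density proportional to
$(\det\Theta)^{\alpha-(r+1)/2}\det(I-\Theta)^{\beta-(r+1)/2}$ on
$0\prec\Theta\prec I_r$. Both families are invariant under orthogonal conjugation.
For a unit vector $u$, the variable $u^\top\Theta u$ has the scalar law
$\Bet(\alpha,\beta)$. These facts and the standard Jacobians below can be found in
\cite[Chapters 2 and 3]{muirhead}.

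\subsection{Euclidean Erasure Preserves the Wishart Family}

An edit of width $r$ lowers the dimension by $r$ and raises the degrees of freedom
by $r$. What remains is independent of the subspace on which it lives.

\begin{proposition}[One edit]\label{prop:step}
Let $W\sim\W_m(\nu)$ be partitioned into blocks of sizes $r\ge1$ and $p=m-r\ge1$.
Put
\[
 E=\begin{bmatrix}I_r\\0\end{bmatrix},\quad D=(E^\top W^{-1}E)^{-1},\quad
 Z=W_{12}W_{22}^{-1},\quad J=I_p+Z^\top Z,\quad
 O=\begin{bmatrix}Z\\I_p\end{bmatrix}J^{-1/2}.
\]
Then $O^\top O=I_p$ and $W-EDE^\top=O\widetilde WO^\top$, where $D$, $Z$, and
$\widetilde W$ are independent. Here $D\sim\W_r(\nu-p)$,
$\widetilde W\sim\W_p(\nu+r)$, and $Z$ has density proportional to
$(\det J)^{-(\nu+r)/2}$. If $p\ge r$, then
$E^\top OO^\top E\sim\Bet_r\bigl(\frac p2,\frac{\nu+r-p}2\bigr)$.
\end{proposition}
\begin{proof}
Block inversion gives $D=W_{11}-ZW_{22}Z^\top$. The factorization therefore holds
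with $\widetilde W=J^{1/2}W_{22}J^{1/2}$, and
\[
 \tr W=\tr D+\tr\widetilde W,\qquad \det W=\det D\,\det W_{22},\qquad
 \det W_{22}=\det\widetilde W/\det J.
\]
We have $dW=(\det W_{22})^r\,dD\,dZ\,dW_{22}$ and, for fixed $Z$,
$dW_{22}=(\det J)^{-(p+1)/2}d\widetilde W$. The new variables range over the
product set $D\succ0$, $\widetilde W\succ0$, $Z\in\R^{r\times p}$. Their joint
density is proportional to
\[
 (\det D)^{\frac{(\nu-p)-r-1}2}e^{-\tr D/2}\cdot
 (\det\widetilde W)^{\frac{(\nu+r)-p-1}2}e^{-\tr\widetilde W/2}\cdot
 (\det J)^{-\frac{\nu+r}2}.
\]
This proves independence and the three laws.

For $p\ge r$, the matrix $G=ZZ^\top$ then has density proportional to
$(\det G)^{(p-r-1)/2}\det(I+G)^{-(\nu+r)/2}$. The matrix
$\Theta=E^\top OO^\top E$ equals $ZJ^{-1}Z^\top=I-(I+G)^{-1}$, so
$dG=\det(I-\Theta)^{-(r+1)}d\Theta$. Its density is proportional to
$(\det\Theta)^{(p-r-1)/2}\det(I-\Theta)^{(\nu-p-1)/2}$, as claimed.
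\end{proof}

Call a probe rule \emph{coordinate-free of width $r$} if each $E_k$ has $r$ columns
and can be chosen as a measurable function of $V_0,\dots,V_{k-1}$ and a random
element $\omega$ independent of $A$. The element $\omega$ may contain a training
sample of $(H,Y)$ and random seeds. Such a rule sees which linear scores are
available, but not how they are parameterized. Unpenalized minimization of any
population or empirical risk is an example, provided the minimizer over $V_{k-1}$
is unique and has rank $r$.

\begin{proposition}[The complete trajectory]\label{prop:chain}
Let $AA^\top\sim\W_d(\nu)$ and use a coordinate-free rule of width $r$. Put
$\Theta_k=E_k^\top\Pi_kE_k$ and $\F_k=\sigma(\omega,V_1,D_1,\dots,V_k,D_k)$. For
$k\ge1$ with $(k+1)r\le d$, the matrices $D_k$ and $\Theta_k$ and the
$\sigma$-field $\F_{k-1}$ are mutually independent, and
\[
 D_k\sim\W_r\bigl(\nu-d+(2k-1)r\bigr),\qquad
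 \Theta_k\sim\Bet_r\Bigl(\frac{d-kr}2,\ \frac{\nu-d}2+kr\Bigr).
\]
If $r=1$, let $\pm n_k$ be the unit normal to $V_k$ inside $V_{k-1}$. Given
$\F_{k-1}$, its density on the unit sphere of $V_{k-1}$ is proportional to
$|n^\top E_k|^{\nu-d+2k-1}$.
\end{proposition}
\begin{proof}
We show by induction that, given $\F_k$, the restriction of $W_k$ to $V_k$ has law
$\W_{d-kr}(\nu+kr)$. This holds for $k=0$. Given $\F_{k-1}$, both $V_{k-1}$ and
$E_k$ are fixed. Complete $E_k$ measurably to an orthonormal basis of $V_{k-1}$.
By \eqref{eq:update}, Proposition~\ref{prop:step} applies in that basis, with
$m=d-(k-1)r$ and $\nu+(k-1)r$ degrees of freedom. The subspace $V_k=\col(O)$ and
the matrix $Z$ determine each other. Revealing $(D_k,V_k)$ therefore leaves the law
of $\widetilde W$ unchanged, which completes the induction. The conditional law of
$(D_k,\Theta_k)$ is the stated product law and does not depend on the past.

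For $r=1$ the normal is proportional to $(1,-Z)^\top$, so
$(n_k^\top E_k)^2=(1+\|Z\|^2)^{-1}$. A uniform normal corresponds to the Cauchy
density, proportional to $(1+\|Z\|^2)^{-m/2}$. The actual density is proportional
to $(1+\|Z\|^2)^{-(\nu+k)/2}$. Their ratio gives the last claim.
\end{proof}

Neither \eqref{eq:update} nor these two propositions use the law of $(H,Y)$.

\subsection{Population Rank-One Concepts}

Let $r=1$, $b=C/\|C\|$, and $\Sigma=\Cov(X)=A^\top A$. The population ridge probe
minimizes $\E(Y-XP_{k-1}w)^2+\lambda w^\top\Omega w$. As in \cite{jin}, the penalty
is \emph{isotropic} if $\Omega=I$ and \emph{transported} if $\Omega=\Sigma$, and
the Moore--Penrose solution is used at $\lambda=0$. For $W\succ0$ define
\[
 h_k(W)=\dist\bigl(b,\ \spn\{W^{-1}b,\dots,W^{-k}b\}\bigr)^2.
\]
This is the squared MINRES residual for the matrix $W^{-1}$ and right-hand side $b$.

\begin{proposition}[Ridge is a spectral shift]\label{prop:shift}
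For every invertible $A$ and every $\lambda\ge0$, the ratio $R_k^2/R_0^2$ equals
$h_k(AA^\top+\lambda I)$ under the isotropic penalty and $h_k(AA^\top)$ under the
transported penalty.
\end{proposition}
\begin{proof}
Put $f=A^\top C$. Let $\lambda'=\lambda$ in the isotropic case and $\lambda'=0$ in
the transported case. Set $J=(\Sigma+\lambda'I)^{-1}$ and
$\K_k=\spn\{Jf,\dots,J^kf\}$. We claim that $\ker P_k=\K_k$.

Assume this for $k-1$ and write $P=P_{k-1}$. The normal equations are
$(P\Sigma P+\lambda\Omega)w=Pf$. If $Pf=0$, then $w=0$ and $f\in\K_{k-1}$. In that
case $\K_{k-1}$ is invariant under $J^{-1}$, hence under $J$, and $\K_k=\K_{k-1}$.
Otherwise $q=Pw$ is nonzero, because
$q^\top f=w^\top(P\Sigma P+\lambda\Omega)w>0$. Also
\[
 \Sigma q+\lambda\Omega w\in f+\K_{k-1},\qquad w\in q+\K_{k-1}.
\]
For $\Omega=I$ this gives $q\in Jf+J\K_{k-1}$. For $\Omega=\Sigma$ it gives
$(1+\lambda)q\in Jf+J\K_{k-1}+\K_{k-1}$. In both cases $q$ is a nonzero vector of
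$\K_k$ orthogonal to $\K_{k-1}$, which proves the claim.

Finally, $V_k^\perp=A^{-\top}\K_k$ and
$A^{-\top}J^jf=(AA^\top+\lambda'I)^{-j}C$. Now apply \eqref{eq:score}.
\end{proof}

The limiting curve is described by the increasing function
\[
 \Psi_\lambda(t)=2\int_0^t\max(x,\sqrt\lambda)\,dx=
 \begin{cases}2\sqrt\lambda\,t,&0\le t\le\sqrt\lambda,\\
 t^2+\lambda,&t\ge\sqrt\lambda.\end{cases}
\]

\begin{theorem}[Square-root law for the ridge count]\label{thm:ridge}
Let $r=1$, and fix a finite $\lambda\ge0$ and $\tau=e^{-\ell}\in(0,1)$. For $A=I$
the count is one under either penalty. Under Gaussian mixing and the isotropic
penalty, the following limits hold in probability as $d\to\infty$. For every $T>0$,
\begin{equation}\label{eq:curve}
 \max_{0\le k\le T\sqrt d}\ \Bigl|\log\frac{R_k^2}{R_0^2}
 +\Psi_\lambda\Bigl(\frac k{\sqrt d}\Bigr)\Bigr|\longrightarrow0,
\end{equation}
and consequently
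\[
 \frac{K_\tau}{\sqrt d}\longrightarrow\Psi_\lambda^{-1}(\ell)=
 \begin{cases}\sqrt{\ell-\lambda},&\lambda\le\ell/2,\\
 \ell/(2\sqrt\lambda),&\lambda\ge\ell/2.\end{cases}
\]
Under the transported penalty the same limits hold with $\Psi_0$ in place of
$\Psi_\lambda$.
\end{theorem}

Isotropic ridge is not coordinate-free, so Proposition~\ref{prop:chain} does not
apply to it directly. However, for $W\sim\W_d(d+1)$, the matrix $W+\lambda I$ is
distributed as $W$ conditioned on $W\succ\lambda I$, an event of probability
exactly $e^{-\lambda d/2}$. We show that the independent variables of
Proposition~\ref{prop:chain} can produce this event at that cost in essentially
one way.

\begin{proof}
For $A=I$, Proposition~\ref{prop:shift} gives $R_1^2=0$. It also reduces the
transported penalty to the case $\lambda=0$. Since $R_k^2$ is nonincreasing and
$\Psi_\lambda$ is continuous and strictly increasing, it remains to prove
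\eqref{eq:curve}.

Enlarge $T$ so that $T\ge\sqrt\lambda$. Put $N=\lceil T\sqrt d\rceil$ and
$\kappa=\sqrt{\lambda d}$, and take $d\ge N+2$. Implied constants depend only on
$T$ and $\lambda$. Write $\PP_\nu$ for probability when $W\sim\W_d(\nu)$.

\emph{Step 1: independent coordinates.}
Run the \emph{least-squares} trajectory from $W_0=W$. This is the coordinate-free
rule $E_{j+1}=b_j$, where $b_j=\Pi_jb/\|\Pi_jb\|$. With $s_j=\sqrt{\Theta_j}$,
$c_j=\sqrt{1-\Theta_j}$, and a suitable sign for $n_j$,
\begin{equation}\label{eq:rotate}
 b_{j-1}=s_jb_j+c_jn_j.
\end{equation}
The vectors $n_1,\dots,n_j$ are an orthonormal basis of $V_j^\perp$. Define
\[
 g_j=D_{j+1}/2\quad(0\le j\le N),\qquad \gamma_j=-d\log s_j\quad(1\le j\le N).
\]
These are functions of $W$, defined for almost every $W$. By \eqref{eq:update},
\eqref{eq:rotate}, and Proposition~\ref{prop:shift},
\begin{equation}\label{eq:decomp}
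 W=W_N+\sum_{j=0}^{N-1}2g_jb_jb_j^\top,\qquad
 -\log h_k(W)=\frac2d\sum_{j=1}^k\gamma_j.
\end{equation}
Under $\PP_{d+1}$ all the $g_j$ and $\gamma_j$ are independent, by
Proposition~\ref{prop:chain}. The variable $g_j$ has density $x^je^{-x}/j!$, and
$e^{-2\gamma_j/d}\sim\Bet\bigl(\frac{d-j}2,j+\frac12\bigr)$.

\emph{Step 2: a consequence of $W\succ\lambda I$.}
For $j\ge1$ put $m_j=\max(j,\kappa)$ and $u_j=1-j/m_j$, and put $u_0=1$. The
sequence $u_j$ is nonincreasing, and $u_N=0$. Let
\[
 x_j=(-1)^j\sqrt{u_j},\qquad z=\sum_{j=1}^N\frac{x_{j-1}-s_jx_j}{c_j}\,n_j.
\]
Then $z\perp V_N$, so $W_Nz=0$ and $z^\top b_N=0=x_N$. Downward induction with
\eqref{eq:rotate} gives $z^\top b_j=x_j$ for all $j\le N$. Hence
$z^\top Wz=2\sum_{j=0}^Nu_jg_j$. On the other hand,
\[
 \|z\|^2\ge\sum_{j=1}^Nu_j\frac{(1+s_j)^2}{1-s_j^2}
 =\sum_{j=1}^Nu_j\coth\frac{\gamma_j}{2d}\ge2d\sum_{j=1}^N\frac{u_j}{\gamma_j}.
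\]
For $j\ge1$ we have $m_j^2=\lambda d$ whenever $u_j>0$. Therefore
$W\succ\lambda I$ implies
\begin{equation}\label{eq:constraint}
 \sum_{j=0}^Nu_jg_j\ge\sum_{j=1}^Nu_j\frac{m_j^2}{\gamma_j}.
\end{equation}

\emph{Step 3: the cost of this constraint.}
Let $\varphi(y)=y-1-\log y\ge0$. Put $I_t(x)=t\varphi(x/t)$ for $t>0$ and
$I_0(x)=x$, and define
\[
 \mathcal I=\sum_{j=0}^NI_j(g_j)+\sum_{j=1}^NI_j(\gamma_j).
\]
For $j\ge1$ there is the identity
\[
 I_j(x)=I_j(m_j)+u_j(x-m_j)+j\varphi(x/m_j).
\]
Apply it to each $g_j$ and $\gamma_j$, discard the terms $j\varphi(g_j/m_j)$, and
use \eqref{eq:constraint}. With $y_j=\gamma_j/m_j$, this gives
\[
 \mathcal I\ge\sum_{j=1}^N\Bigl[2I_j(m_j)+u_jm_j\frac{(y_j-1)^2}{y_j}
 +j\varphi(y_j)\Bigr].
\]
Both $(y-1)^2/y$ and $\varphi(y)$ are at least $(\sqrt y-1)^2$, the latter because
$\log y\le2(\sqrt y-1)$. Also $u_jm_j+j=m_j$. The last two terms in the bracket thus
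sum to at least $(\sqrt{\gamma_j}-\sqrt{m_j})^2$.

The function $t\mapsto I_t(\kappa)=\kappa-t-t\log(\kappa/t)$ decreases from
$\kappa$ to $0$ on $[0,\kappa]$, and its integral there is $\kappa^2/4$. Hence
$\sum_{j=1}^NI_j(m_j)\ge\kappa^2/4-\kappa$. We conclude that $W\succ\lambda I$
implies
\begin{equation}\label{eq:cost}
 \mathcal I\ge\frac{\lambda d}2-2\kappa+\mathcal D(W),\qquad
 \mathcal D(W):=\sum_{j=1}^N\bigl(\sqrt{\gamma_j}-\sqrt{m_j}\bigr)^2.
\end{equation}

\emph{Step 4: an exponential moment.}
Work under $\PP_{d+1}$ and put $\eta=4N/d$, which is of order $d^{-1/2}$. Since
$j!\ge(j/e)^j$, the density of $g_j$ is at most $e^{-I_j(x)}$. With
$\alpha=(d-j)/2$ and $\beta=j+\frac12$, the density of $\gamma_j$ is
\begin{align*}
 \frac2d\,\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\,
 e^{-2\alpha x/d}\bigl(1-e^{-2x/d}\bigr)^{\beta-1}
 &\le\Bigl(1+\frac{j+1}d\Bigr)^{\beta}\,\frac{x^{j-1/2}e^{-x+jx/d}}{\Gamma(j+\frac12)}\\
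 &\le O(N)\,x^{-1/2}e^{\eta x/4}e^{-I_j(x)}.
\end{align*}
The first inequality uses $1-e^{-y}\le y$ and
$\Gamma(\alpha+\beta)\le(\alpha+\beta)^\beta\Gamma(\alpha)$. The second uses
$j^2=O(d)$ and $\Gamma(j+\frac12)\ge j!/(j+1)$.

Moreover $I_j(x)\ge x/2-j$ and $\eta N=O(1)$, so
$e^{-\eta I_j(x)}=O(e^{-\eta x/2})$. Integration gives, uniformly in $j\le N$,
\[
 \E e^{(1-\eta)I_j(g_j)}=O(\eta^{-1}),\qquad
 \E e^{(1-\eta)I_j(\gamma_j)}=O(N\eta^{-1/2}).
\]
Both are at most $d$ for large $d$. By independence,
$\E e^{(1-\eta)\mathcal I}\le d^{2N+1}=e^{o(d)}$. Markov's inequality and
\eqref{eq:cost} now give, for each fixed $\varepsilon>0$,
\begin{equation}\label{eq:tail}
 \PP_{d+1}\bigl(W\succ\lambda I,\ \mathcal D(W)\ge\varepsilon d\bigr)
 \le e^{-\lambda d/2-\varepsilon d+o(d)}.
\end{equation}

\emph{Step 5: return to Gaussian mixing.}
Let $\mathcal B$ be the event $\mathcal D(W+\lambda I)\ge\varepsilon d$. The
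density of $\W_d(d+1)$ is proportional to $e^{-\tr W/2}$. Translating by
$\lambda I$ shows that $\PP_{d+1}(\mathcal B)$ is exactly $e^{\lambda d/2}$ times
the left side of \eqref{eq:tail}. Thus
$\PP_{d+1}(\mathcal B)\le e^{-\varepsilon d+o(d)}$.

The density of $\PP_d$ relative to $\PP_{d+1}$ is proportional to
$(\det W)^{-1/2}$. By H\"older's inequality,
\[
 \PP_d(\mathcal B)\le
 \frac{\bigl(\E_{d+1}(\det W)^{-3/4}\bigr)^{2/3}}{\E_{d+1}(\det W)^{-1/2}}\
 \PP_{d+1}(\mathcal B)^{1/3}.
\]
Under $\PP_{d+1}$, Bartlett's decomposition writes $\det W$ as a product of
independent $\chi^2_i$ variables with $2\le i\le d+1$. For fixed $0<s<1$,
\[
 \E(\chi_i^2)^{-s}=2^{-s}\frac{\Gamma(i/2-s)}{\Gamma(i/2)}=i^{-s}e^{O(1/i)}
 \qquad(i\ge2).
\]
The prefactor is therefore $d^{O(1)}$, and $\PP_d(\mathcal B)\to0$.

Outside $\mathcal B$, apply \eqref{eq:decomp} to $W+\lambda I$. The triangle
inequality in $\R^k$ gives, for every $k\le N$,
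\[
 \Bigl|\bigl(-\log h_k(W+\lambda I)\bigr)^{1/2}
 -\Bigl(\frac2d\sum_{j=1}^km_j\Bigr)^{1/2}\Bigr|\le\sqrt{2\varepsilon}.
\]
Here $\frac2d\sum_{j\le k}m_j=\Psi_\lambda(k/\sqrt d)+O(d^{-1/2})$, which is
bounded. Since $\varepsilon$ is arbitrary, Proposition~\ref{prop:shift} yields
\eqref{eq:curve}.
\end{proof}

One may also stop on the score of the isotropic ridge probe itself. If $v=Aq$ is
its latent coefficient in round $k$, the normal equations give $\Pi_kv=\Pi_kC$ and
$v^\top(C-v)=\lambda\|q\|^2\ge0$. Its explained variance is
$2v^\top C-\|v\|^2\ge\|v\|^2\ge\|\Pi_kC\|^2$. The probe's own $R^2$ thus lies
between $R_k^2$ and $R_{k-1}^2$, and the count changes by at most one.

\subsection{Multivariate Concepts and the Exact Law}

Without a penalty, the curve can be described exactly in every dimension and for
every output width.

\begin{theorem}[Exact law of full-QR erasure]\label{thm:qr}
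Use population multivariate least squares, with the Moore--Penrose solution, in
Algorithm~1. Fix $\tau=e^{-\ell}\in(0,1)$. For $A=I$ the count is one and the
cumulative edit rank is $r$.
\begin{enumerate}
\item[(a)] Let $AA^\top\sim\W_d(\nu)$. For $k\ge1$ with $(k+1)r\le d$, almost surely
$\operatorname{rank}(I-P_k)=kr$ and
\[
 M_k=M_{k-1}^{1/2}\,\Theta_k\,M_{k-1}^{1/2},\qquad
 \Theta_k\sim\Bet_r\Bigl(\frac{d-kr}2,\ \frac{\nu-d}2+kr\Bigr),
\]
where the $\Theta_k$ are independent. In particular,
\begin{equation}\label{eq:mean}
 \E R_k^2=R_0^2\prod_{j=1}^k\frac{d-jr}{\nu+jr}.
\end{equation}
\item[(b)] Under Gaussian mixing, if $d/r\to\infty$, then in probability
\[
 \frac{K_\tau}{\sqrt{\ell d/r}}\longrightarrow1,\qquad
 \frac{\operatorname{rank}(I-P_{K_\tau})}{\sqrt{\ell rd}}\longrightarrow1.
\]
\item[(c)] Under Gaussian mixing with $r=1$, let $\Phi$ denote the standard normal
distribution function. As $d\to\infty$,
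\[
 \sup_{k\in\mathbb N}\Bigl|\PP(K_\tau\le k)
 -\Phi\Bigl(\sqrt2\,\bigl(k+\tfrac12-\sqrt{\ell d}\,\bigr)\Bigr)\Bigr|
 \longrightarrow0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The least-squares block satisfies $AP_{k-1}B_k=\Pi_{k-1}C$. For $A=I$, the first
edit removes $\col(C)$ and leaves $M_1=0$.

(a) As long as $M_{k-1}\succ0$, least squares is the coordinate-free rule
$E_k=\Pi_{k-1}CM_{k-1}^{-1/2}$ of width $r$. Since
$\Pi_k=\Pi_{k-1}\Pi_k\Pi_{k-1}$, we get
$M_k=M_{k-1}^{1/2}\Theta_kM_{k-1}^{1/2}$. Proposition~\ref{prop:chain} gives the law
of $\Theta_k$ and its independence from the past. In particular $M_k\succ0$ almost
surely, so the induction continues. Equation \eqref{eq:mean} follows from
$\E\Theta_k=\frac{d-kr}{\nu+kr}I_r$.

(b) Fix $t>0$ and put $N=\lfloor t\sqrt{d/r}\rfloor$. Then $N\to\infty$ and
$Nr=o(d)$. For $k\le N$ let
\[
 y_k=1-\frac{R_k^2}{R_{k-1}^2}=\frac{\tr\bigl(M_{k-1}(I-\Theta_k)\bigr)}{\tr M_{k-1}}.
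\]
Condition on $\F_{k-1}$ and diagonalize $M_{k-1}$. Then $y_k$ is a convex
combination of variables that each have law $\Bet(kr,(d-kr)/2)$. Its conditional
mean is $\mu_k=2kr/(d+kr)$. By convexity, its conditional variance is at most the
variance of that Beta law, which is at most $2\mu_k/d$.

Now $\sum_{k\le N}\mu_k\to t^2$ and $\mu_N\to0$. The $y_k-\mu_k$ are martingale
differences, so their sum has variance $O(1/d)$. Also
$\E\sum_{k\le N}y_k^2\le(\mu_N+2/d)\sum_{k\le N}\mu_k\to0$. Therefore
\begin{equation}\label{eq:lln}
 \sum_{k\le N}y_k\to t^2,\qquad\sum_{k\le N}y_k^2\to0\qquad\text{in probability}.
\end{equation}
It follows that $\log(R_N^2/R_0^2)=\sum_{k\le N}\log(1-y_k)\to-t^2$. Taking $t$ on
either side of $\sqrt\ell$ proves the limit for $K_\tau$. By (a), the edit rank is
$rK_\tau$ with probability tending to one.

(c) Here $\Theta_j\sim\Bet(\alpha_j,j)$ with $\alpha_j=(d-j)/2$, so
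\[
 \E\,\Theta_j^s=\prod_{i=0}^{j-1}\frac{\alpha_j+i}{\alpha_j+i+s}\qquad(s\ge0).
\]
Thus $S_k=-\log(R_k^2/R_0^2)$ is distributed as a sum of $k(k+1)/2$ independent
exponential variables, with rates $(d-j+2i)/2$ for $0\le i<j\le k$.

Take $k=\sqrt{\ell d}+x$ with $x$ bounded. Since $\sum_{i<j}(2i-j)=-j$,
\[
 \E S_k=\sum_{j=1}^k\Bigl[\frac{2j}d+\frac{2j}{d^2}+O\Bigl(\frac{j^3}{d^3}\Bigr)\Bigr]
 =\ell+(2x+1)\sqrt{\ell/d}+O(1/d).
\]
All the rates are $(1+o(1))d/2$. Hence $\operatorname{Var}S_k=(1+o(1))\,2\ell/d$,
and Lyapunov's central limit theorem applies. This gives
\[
 \PP(K_\tau\le k)=\PP(S_k\ge\ell)=\Phi\bigl((2x+1)/\sqrt2\,\bigr)+o(1),
\]
uniformly for bounded $x$. Monotonicity in $k$ extends the estimate to all $k$.
\end{proof}

At $d=2r$, part (a) shows that $M_1\succ0$, so exact stopping takes two rounds and
removes rank $2r$. These are the values found in \cite{jin} for a shear.

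\subsection{Other Losses and Finite Samples}

The laws in Proposition~\ref{prop:chain} are the same for every coordinate-free
rule. This gives a lower bound for all such rules, and two-sided bounds for convex
risks.

For the latter, let $F(v)$ be a population or empirical risk of the score $Hv$,
independent of $A$. Call $F$ \emph{$\rho$-conditioned} if it is convex and twice
continuously differentiable, $\nabla F(0)\ne0$, and for some $\mu>0$
\[
 \nabla^2F\preceq\rho\mu I\ \text{ on }\R^d,\qquad
 \nabla^2F\succeq\mu I\ \text{ on }\{v:F(v)\le F(0)\}.
\]
The $F$-probe takes $E_k$ along the minimizer of $F$ over $V_{k-1}$. If that
minimizer is zero, it takes a measurably chosen unit vector of $V_{k-1}$. Put
$\Delta_k=F(0)-\min_{V_k}F$ and $K_\tau^F=\min\{k:\Delta_k\le\tau\Delta_0\}$.

\begin{theorem}[No coordinate-free probe avoids the square root]\label{thm:any}
Fix $\tau=e^{-\ell}\in(0,1)$.
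\begin{enumerate}
\item[(a)] Let $r=1$ and use Gaussian mixing. Let $K_\tau$ be the count of any
coordinate-free rule of width one, and $K_\tau^{\mathrm{LS}}$ that of population
least squares. For all $d\ge2$ and all $k$,
\[
 \PP(K_\tau\le k)\le\PP(K_\tau^{\mathrm{LS}}\le k).
\]
Hence $K_\tau\ge\sqrt{\ell d}-O_{\PP}(1)$, uniformly over all such rules.
\item[(b)] Fix $\rho\ge1$ and $\varepsilon>0$, and let $F$ be $\rho$-conditioned.
No assumption on $\Cov(H)$ is needed. For $A=I$ we have
$K_\tau^F\le\lceil\rho\ell\rceil$. Under Gaussian mixing, with probability tending
to one as $d\to\infty$,
\[
 (1-\varepsilon)\sqrt{\ell d/\rho}\le K_\tau^F\le(1+\varepsilon)\sqrt{\rho\ell d}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Both counts are at most $d$, so assume $1\le k<d$. Write
$\Lambda_k=R_k^2/R_0^2=\|\Pi_kb\|^2$. Then
\[
 \Lambda_k=\Lambda_{k-1}\bigl(1-(n_k^\top v)^2\bigr),\qquad
 v=\Pi_{k-1}b/\|\Pi_{k-1}b\|.
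\]
Each normal has a conditional density, so these quantities are almost surely
positive and well defined.

Condition on $\F_{k-1}$, which fixes $v$ and $E_k$. The subsets
$\{|n^\top v|\ge t\}$ and $\{|n^\top E_k|\ge t\}$ of the unit sphere of $V_{k-1}$
have equal area. By Proposition~\ref{prop:chain}, the second is a superlevel set of
the density of $n_k$, so its probability is at least that of the first. Since
$\Theta_k=1-(n_k^\top E_k)^2$, this gives
\[
 \PP(\Lambda_k\le x\mid\F_{k-1})\le G_k(x/\Lambda_{k-1})\qquad(x>0),
\]
where $G_k$ is the distribution function of $\Bet((d-k)/2,k)$. The right side is
nonincreasing in $\Lambda_{k-1}$. By induction, $\Lambda_k$ stochastically dominates
a product of independent variables with distribution functions $G_1,\dots,G_k$.
By Theorem~\ref{thm:qr}(a), that product has the law of the least-squares ratio.
Take $x=\tau$, and use Theorem~\ref{thm:qr}(c) for the last assertion.

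(b) The set $\{F\le F(0)\}$ is closed and convex, and $F$ is strongly convex on it.
So $F$ has a unique minimizer on each subspace. Let $v$ be the minimizer on
$V_{k-1}$. Then $\nabla F(v)\perp V_{k-1}$, and Taylor's theorem gives
\[
 \tfrac\mu2\|x-v\|^2\le F(x)-F(v)\le\tfrac{\rho\mu}2\|x-v\|^2.
\]
The upper bound holds for all $x\in V_{k-1}$, and the lower bound for those with
$F(x)\le F(0)$.

Put $y_k=1-\Theta_k$, so that $\dist(v,V_k)^2=y_k\|v\|^2$. Apply both bounds at
$x=0$, the lower bound at the minimizer on $V_k$, and the upper bound at $\Pi_kv$:
\[
 \tfrac\mu2\|v\|^2\le\Delta_{k-1}\le\tfrac{\rho\mu}2\|v\|^2,\qquad
 \tfrac\mu2y_k\|v\|^2\le\Delta_{k-1}-\Delta_k\le\tfrac{\rho\mu}2y_k\|v\|^2.
\]
Therefore
\begin{equation}\label{eq:sandwich}
 (1-\rho y_k)\Delta_{k-1}\le\Delta_k\le(1-y_k/\rho)\Delta_{k-1}.
\end{equation}
For $A=I$ we have $E_k\perp V_k$, so $y_k=1$ and
$\Delta_k\le e^{-k/\rho}\Delta_0$.

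Under Gaussian mixing, Proposition~\ref{prop:chain} shows that the $y_k$ have the
same joint law as for scalar least squares. Thus \eqref{eq:lln} holds with
$N=\lfloor t\sqrt d\rfloor$. Multiplying the inequalities \eqref{eq:sandwich} gives
\[
 -\rho t^2-o_{\PP}(1)\le\log(\Delta_N/\Delta_0)\le-t^2/\rho+o_{\PP}(1).
\]
Take $t$ slightly below $\sqrt{\ell/\rho}$ and slightly above $\sqrt{\rho\ell}$.
\end{proof}

\section{Results at Practical Widths}

Table~\ref{tab:values} evaluates the exact mean \eqref{eq:mean} for Gaussian
mixing. It involves no simulation and no asymptotic approximation.

\begin{table}[ht]
\caption{First round $k$ at which $\E R_k^2\le0.1\,R_0^2$ for least squares.
Without mixing, every row has count one and edit rank $r$.}
\label{tab:values}
\centering\small
\begin{tabular}{@{}rrrrr@{}}
\toprule
Width $d$ & Concept rank $r$ & Round $k$ & $\sqrt{\ell d/r}$ & Edit rank $kr$\\
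\midrule
256 & 1 & 24 & 24.3 & 24\\
1024 & 1 & 49 & 48.6 & 49\\
4096 & 1 & 97 & 97.1 & 97\\
1024 & 2 & 34 & 34.3 & 68\\
1024 & 16 & 12 & 12.1 & 192\\
\bottomrule
\end{tabular}
\end{table}

At width 1024, concepts of rank one or two already produce edit ranks of the size
reported in \cite{joseph}. This does not show that those concepts have low
dimension. It shows that the size of the count cannot exclude that possibility.
Stability of the count cannot exclude it either. By Theorem~\ref{thm:qr}(c),
independent mixings of a rank-one concept give counts that agree to within a few
units with high probability, however large $d$ is.

\section{Limitations}

The data law is general, but the mixing law is not. The proofs use the Wishart
density. They do not cover non-Gaussian mixing matrices, and we do not claim that
trained networks mix their features in this way. A square Gaussian matrix is also
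ill-conditioned, and this matters. For the better-conditioned maps with $\nu=ad$ and
$a>1$ fixed, the mean ratio in \eqref{eq:mean} is at most $a^{-k}$, so the count
stays bounded in probability as $d/r\to\infty$.

The ridge weight in Theorem~\ref{thm:ridge} refers to $X=HA$, whose coordinates have
variance about $d$. For the normalized features $X/\sqrt d$ it corresponds to the
weight $\lambda/d$. Stronger penalties give smaller counts. Indeed,
$h_k(W+\lambda I)$ is the minimum of $\|p(W)(W+\lambda I)^{-k}b\|^2$ over monic
polynomials $p$ of degree $k$, so it is nonincreasing in $\lambda$.
Theorem~\ref{thm:ridge} then gives $K_\tau=o_{\PP}(\sqrt d)$ whenever
$\lambda\to\infty$, but we do not determine the exact rate in that regime.

The ridge theorem and Theorem~\ref{thm:any} concern probes of width one. Probes
trained for a fixed number of Adam steps are not coordinate-free and are not
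covered. Neither is the noise from estimating the stopping score on a held-out
sample.

\section{Conclusion}

The coordinate dependence found in \cite{jin} is unbounded, occurs for typical
Gaussian maps, and survives every fixed relative score threshold. Random mixing
turns a least-squares count of one into about $\sqrt{\ell d/r}$, and an edit rank
of $r$ into about $\sqrt{\ell rd}$. For scalar concepts, a fixed ridge weight
changes only the constant, and no coordinate-free probe does better than least
squares. A reported count should be compared with this baseline before it is taken
as evidence of a high-dimensional concept.

\end{document}
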